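# OPTIMAL SEQUENTIAL DETECTION IN MULTI-STREAM DATA WITH SMALL PREDICTABLE DRIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed mean shift occurs in at least $N^{1-\beta}$ of $N$ streams with standard normal noise. It is to be detected subject to a log average run length of order $N^\zeta$, where $\beta<1-\zeta$. Chan (2017) gives the optimal delay when the in-control means are exactly zero. We determine how far that assumption can be relaxed. Each mean may carry an unknown drift of size at most $\delta=(\log N)^{-\alpha}$, $\alpha>0$, which responds to past data after a lag of $(\log N)^\lambda$, $0\le\lambda\le1$. Let $q=2+(1-\lambda)/\alpha$. For $\beta>(1-\zeta)/q$ the minimax delay is of order $\log N$, and we find its constant. The constants form an explicit family indexed by $q$, with Chan's constant at $q=2$. For smaller $\beta$, boundary values aside, detection is either immediate or takes a fractional power of $\log N$, and we find the power. In particular, under lag-one feedback, Chan's delays all survive if and only if the drift is smaller than every power of $1/\log N$. One stopping rule, which uses neither $\beta$ nor the size of the shift, attains these delays. It is not monotone in the data, and in general no optimal rule can be. For $\beta<3(1-\zeta)/4$, a monotone rule cannot retain Chan's delay unless the drift is polynomially small in $N$.

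## 1. Introduction

Suppose that $N$ data streams are monitored for an upward shift in a few of their means. The sharp theory of this problem takes the mean of an unaffected stream to be exactly zero. A hospital or a production line, however, reacts to its own record, so its mean moves a little in response to its past. We ask how small such a drift must be for the known optimal delays to survive, and what replaces them when it is larger.

Mei [13] monitors many streams by adding their CUSUM scores. Xie and Siegmund [18] use mixture likelihood ratios, which are better suited to sparse changes.

Chan [2] finds the optimal delay as $N\to\infty$, when a fraction $N^{-\beta}$ of the streams is affected and the log average run length is $N^\zeta$. Detection is immediate for $\beta<(1-\zeta)/2$. For $(1-\zeta)/2<\beta<1-\zeta$ the delay is of order $\log N$, with a constant that extends the sparse mixture boundary of Ingster [8] and Donoho and Jin [3]. Huang [7] and Gong, Kipnis and Xie [4] obtain related results for rules that combine p-values. The in-control law is completely specified in all three papers. See Halme and Koivunen [5] for a survey.

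Unnikrishnan, Veeravalli and Meyn [16] and Ram and Ramdas [14] allow an uncertain in-control law, in settings where the number of streams does not grow. For fixed samples, Zhao, Small and Su [19] study the loss of power caused by negative null means, and Kania, Manole, Wasserman and Balakrishnan [9] study null hypotheses that hold only approximately. These fixed-sample problems have no feedback.

We borrow several ideas. Our drift model is a normal analogue of the slightly biased sources of Santha and Vazirani [15]. The pairing of moment matching in lower bounds with Hermite polynomials in upper bounds comes from the estimation of nonsmooth functionals; see Lepski, Nemirovski and Spokoiny [11] and Cai and Low [1]. Screening on one part of the data and testing on another is as in Wasserman and Roeder [17]. The reduction of a run length constraint to a test on one window follows Lai [10] and Chan [2]. The main new step is a feedback construction that cancels the increments of the likelihood ratio one at a time. The number of moments it matches depends on the past of the stream.

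In Section 2 we give the delay lower bounds. They involve a new family of detection boundaries, and a domain that has no counterpart in the drift-free problem. In Section 3 we construct a stopping rule that attains them. Section 4 tabulates some examples. In Section 5 we find the best delay of monotone rules, a class that includes the rules of [2, 13, 18] for upward shifts. Sections 6–8 contain the proofs.

## 2. Detection delay lower bound under drift

Let $Y_{nt}$, $1\le n\le N$, $t\ge1$, be i.i.d. N(0,1), and fix $\mu>0$. We observe
$$X_{nt}=\mu\,\mathbf I_{\{t\ge\nu,\ n\in\mathcal N\}}+\xi_{nt}+Y_{nt}.\tag{2.1}$$
Here $\nu$ is the change-point, with $\nu=\infty$ meaning no change, and $\mathcal N$ is the set of affected streams.

The *drift* $\xi$ is unknown. It satisfies $|\xi_{nt}|\le\delta$, where $\delta>0$. Each $\xi_{nt}$ is a measurable function of the observations up to time $t-\ell$ and of an unobserved random element $U$ that is independent of the noise. We call $\ell\in\{1,2,\dots,\infty\}$ the *lag*. Thus $\ell=1$ allows any predictable drift bounded by $\delta$, and $\ell=\infty$ allows no feedback.

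For a stopping rule $T$ let
$$\mathrm{ARL}(T)=\inf_\xi E_{\infty,\xi}T,\qquad D_N(T)=\sup_{\nu<\infty,\ \#\mathcal N\ge m,\ \xi}E_{\nu,\mathcal N,\xi}(T-\nu+1\mid T\ge\nu).$$
The supremum is over cases in which $\{T\ge\nu\}$ has positive probability. This is the delay of Pollak [12], taken in the worst case over $\mathcal N$ as in Appendix B of [2].

Write $L=\log N$. As $N\to\infty$ we require $\mathrm{ARL}(T)\ge\gamma$, where
$$\gamma/L\to\infty,\quad \log\gamma=N^{\zeta+o(1)},\quad m=N^{1-\beta+o(1)},\qquad 0\le\zeta<1,\quad 0<\beta<1-\zeta.\tag{2.2}$$
We do not consider the domain $\beta>1-\zeta$, where the delay is polynomial in $N$ even without drift. The drift parameters satisfy
$$\delta\to0,\quad \frac{\log(1/\delta)}{\log L}\to\alpha\in[0,\infty],\quad \frac{\log\min(\ell,L)}{\log L}\to\lambda\in[0,1],\quad(\alpha,\lambda)\ne(0,1).\tag{2.3}$$
With the conventions $1/0=\infty$ and $1/\infty=0$, put
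$$q=2+\frac{1-\lambda}{\alpha},\qquad q_0=2+\frac1\alpha .$$

The interval $(1-\zeta)/q_0<\beta<(1-\zeta)/q$ is nonempty only if $0<\alpha<\infty$ and $\lambda>0$. On this interval let
$$\kappa=1-\alpha\Big(\frac{1-\zeta}{\beta}-2\Big)\in(0,\lambda).$$
For $(1-\zeta)/q<\beta<1-\zeta$ let
$$\rho_q(\beta,\zeta)=\begin{cases}\dfrac{q\beta-(1-\zeta)}{q(q-1)}&\text{if }\beta<\dfrac{(2q-1)(1-\zeta)}{q^2},\\[2ex] \big(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta}\big)^2&\text{otherwise.}\end{cases}\tag{2.4}$$
When $q=\infty$ the second line applies for every $0<\beta<1-\zeta$.

**Theorem 1.** *Assume (2.2) and (2.3), and let $\mathrm{ARL}(T)\ge\gamma$.*

(a) *If $(1-\zeta)/q_0<\beta<(1-\zeta)/q$, then*
$$\liminf_{N\to\infty}\frac{\log D_N(T)}{\log\log N}\ge\kappa .$$

(b) *If $(1-\zeta)/q<\beta<1-\zeta$, then*
$$\liminf_{N\to\infty}\frac{D_N(T)}{\log N}\ge2\mu^{-2}\rho_q(\beta,\zeta).$$

The constant in [2] is $\rho_2$. At the other extreme, $\rho_\infty(\beta,0)$ is the formula for the detection boundary of the maximum test in [3]. To compare the constants, let
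$$R(\theta)=\frac{\theta\beta-(1-\zeta)}{\theta(\theta-1)}=\frac{1-\zeta}{\theta}-\frac{1-\zeta-\beta}{\theta-1},\qquad\theta>1.$$
Differentiation shows that $R$ increases strictly up to
$$\theta_*(\beta,\zeta)=\big[1-\sqrt{1-\beta/(1-\zeta)}\,\big]^{-1}$$
and decreases afterwards, with $R(\theta_*)=\rho_\infty(\beta,\zeta)$. The first line of (2.4) applies exactly when $\theta_*>q$. Hence
$$\rho_q(\beta,\zeta)=\sup_{1<\theta<q}R(\theta).\tag{2.5}$$

Suppose that $q>2$. Then immediate detection is lost for $(1-\zeta)/q<\beta<(1-\zeta)/2$, and the constant is strictly larger than Chan's throughout $(1-\zeta)/2<\beta<3(1-\zeta)/4$. For $\beta\ge3(1-\zeta)/4$ the constant is unchanged.

The proof needs only very simple drifts. They take values in $[-\delta,0]$, and they vanish on affected streams after the change. Each stream consults only its own past, and it does so for one binary decision per window.

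## 3. Optimal detection using screened Hermite scores

Let $H_d$ be the Hermite polynomial of degree $d$, normalized so that $EH_d(b+Y)=b^d$ for $Y\sim$ N(0,1). Put
$$K=\lfloor L/\sqrt{\log L}\rfloor,\qquad B=e^{K/2+4\sqrt{KL}},\qquad\Gamma=\log(4\gamma N),$$
$$h_d(z)=\frac{H_d(z)}{\sqrt{d!}}\,\mathbf I_{\{|z|\le4\sqrt L\}} .$$
Note that $B=N^{o(1)}$ and $\Gamma=N^{\zeta+o(1)}$.

At time $t$ consider all integers
$$0\le j,u\le L^2,\qquad1\le w\le\min(\ell,K),\qquad1\le d\le K,\qquad j+w\le t.\tag{3.1}$$
We use $j$ older observations for screening and the $w$ newest for testing. Let
$$\mathcal A=\Big\{n:\sum_{i=t-w-j+1}^{t-w}X_{ni}\ge u\Big\},\qquad Z_n=\frac1{\sqrt w}\sum_{i=t-w+1}^tX_{ni}.$$
The choice $j=u=0$ retains every stream. Let $T_H$ be the first time $t$ at which, for some choice in (3.1),
$$\sum_{n\in\mathcal A}h_d(Z_n)\ \ge\ \#\mathcal A\,\frac{(\delta\sqrt w)^d}{\sqrt{d!}}+1+B\sqrt{2\Gamma\,\#\mathcal A}.\tag{3.2}$$
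This rule depends on $N,\gamma,\delta$ and $\ell$. It does not depend on $\mu$ or $m$.

**Theorem 2.** *Assume (2.2) and (2.3). Then $\mathrm{ARL}(T_H)\ge\gamma$ for all large $N$, and the following hold.*

(a) *If $\beta<(1-\zeta)/q_0$, then $D_N(T_H)\to1$.*

(b) *If $(1-\zeta)/q_0<\beta<(1-\zeta)/q$, then $D_N(T_H)=(\log N)^{\kappa+o(1)}$.*

(c) *If $(1-\zeta)/q<\beta<1-\zeta$, then*
$$\frac{D_N(T_H)}{\log N}\to2\mu^{-2}\rho_q(\beta,\zeta).$$

**Remarks.** 1. Let $\ell=1$. Theorems 1 and 2 show that the delays of [2] are attainable throughout its immediate and logarithmic domains if and only if $\alpha=\infty$.

2. The increase in the constant is caused by feedback. If $\ell=\infty$ and $\alpha>0$, then $q=2$, and Chan's constant is attained throughout his logarithmic domain. A drift without feedback still has a cost when $\alpha<\infty$, since part of the immediate domain is replaced by the domain in (b).

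The following heuristic explains the exponent $q$. Suppose that a fraction $\pi$ of the screened streams is affected. A Hermite score of degree $d$ has signal $\pi(\mu\sqrt w)^d/\sqrt{d!}$ per stream, and bias at most $(\delta\sqrt w)^d/\sqrt{d!}$. The signal dominates once $\delta^d$ falls below about $\pi$. At that degree, with $w=L^\lambda$, the squared signal is about $\pi^2(w/d)^d\approx\pi^q$. So each screened stream carries information $\pi^q$, where without drift it carries $\pi^2$. The test window cannot usefully be made much longer than $\ell$, because the drift could then react to the observations being tested.

## 4. Numerical illustration

Table 1 evaluates the formulas of Theorem 2. These are limits and not simulation results. The relevant scale is $\log\log N$, so we do not propose them as finite-sample approximations.

| $\delta$ | $\ell$ | $q$ | $\beta=0.2$ | $0.3$ | $0.4$ | $0.6$ | $0.8$ |
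|---|---|---|---|---|---|---|---|
| $e^{-\sqrt L}$ | 1 | 2 | 1 | 1 | 1 | $0.100L$ | $0.306L$ |
| $L^{-1/2}$ | $\infty$ | 2 | 1 | $L^{1/3}$ | $L^{3/4}$ | $0.100L$ | $0.306L$ |
| $L^{-1/2}$ | $\lceil\sqrt L\rceil$ | 3 | 1 | $L^{1/3}$ | $0.033L$ | $0.135L$ | $0.306L$ |
| $L^{-1/2}$ | 1 | 4 | 1 | $0.017L$ | $0.050L$ | $0.135L$ | $0.306L$ |
| $1/\log L$ | 1 | $\infty$ | $0.011L$ | $0.027L$ | $0.051L$ | $0.135L$ | $0.306L$ |

*Table 1. Optimal delays for $\mu=\sqrt2$ and $\zeta=0$. Fractional powers are correct up to $o(1)$ in the exponent.*

The first row agrees with the drift-free theory. The next three rows keep the size of the drift fixed and shorten the lag. In the last row immediate detection has disappeared.

## 5. Detectability of monotone stopping rules

Call $T$ *monotone* if increasing any of the observations never increases $T$. The sum of CUSUMs [13], the one-sided mixture rules [18] and both detectability score rules of [2] are monotone. The rule $T_H$ is not, since Hermite polynomials oscillate. We now show that monotone rules are far more sensitive to drift, however they are calibrated.

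In place of (2.3), assume that $\delta\to0$ and
$$\delta=N^{-\eta+o(1)},\qquad0\le\eta<\min\{\beta,\ \tfrac32(1-\zeta)-2\beta\}.\tag{5.1}$$
Put $\beta'=\beta-\eta$ and $\zeta'=\zeta+2\eta$. The upper bound on $\eta$ says that $0<\beta'<3(1-\zeta')/4$.

Let $\bar\Phi$ be the standard normal survival function, and let $v=\sqrt{2(1-\zeta')L}$ and $M=N\bar\Phi(v)$. Define the monotone counting rule
$$T_C=\inf\Big\{t:\max_{1\le j\le\min(t,L^2)}\#\Big\{n:\sum_{i=t-j+1}^tX_{ni}\ge j\delta+v\sqrt j\Big\}\ge M+\sqrt{2M\Gamma}+\Gamma\Big\}.$$

**Theorem 3.** *Assume (2.2), (5.1) and $\delta\to0$, and let the lag be arbitrary. Every monotone rule with $\mathrm{ARL}(T)\ge\gamma$ satisfies*
$$\liminf_{N\to\infty}\frac{D_N(T)}{\log N}\ge2\mu^{-2}\rho_\infty(\beta-\eta,\zeta+2\eta).$$
*The rule $T_C$ has $\mathrm{ARL}(T_C)\ge\gamma$ for large $N$, and $D_N(T_C)/\log N$ converges to this bound.*

**Remarks.** 1. Since $\theta_*(\beta',\zeta')>2$, the constant $\rho_\infty(\beta',\zeta')$ exceeds both $0$ and $\beta'-(1-\zeta')/2=\beta-(1-\zeta)/2$. Under (5.1), therefore, no monotone rule attains the drift-free delay. For example, let $\delta=e^{-\sqrt L}$ and $\beta<3(1-\zeta)/4$. Then $T_H$ performs as in the first row of Table 1, while the best monotone rule performs as in the last row.

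2. The proofs also settle a one-sided problem. Suppose that the in-control conditional means are predictable and known only to be nonpositive, and that the affected conditional means are at least $\mu$. Then under (2.2) the optimal delay is $[2\mu^{-2}\rho_\infty(\beta,\zeta)+o(1)]\log N$. The lower bound is the construction of Section 6 with $\ell=1$ and $\delta=1/\log L$. For the upper bound use $T_C$ with $\delta$ and $\eta$ set to $0$. Its run length bound in Section 8 uses only an upper bound on the drift, and its threshold $N^{\zeta+o(1)}$ is exceeded by the affected streams alone.

## 6. Proof of Theorem 1

Let $p=2m/N$, and let $k=O(L)$ be a positive integer. We take $N$ so large that $p<1/2$, $\delta\le\min(\mu,1)$ and $k<\gamma$.

In this section $E$ without subscripts is expectation when $x_1,\dots,x_k$ are i.i.d. N(0,1). Densities on $\mathbb R^k$ are taken relative to this law, and $\mathrm{KL}(f_1,f_0)=E[f_1\log(f_1/f_0)]$. For $0\le s\le t\le k$ let
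$$\Lambda^a_{st}=\exp\Big(a\sum_{i=s+1}^tx_i-(t-s)a^2/2\Big),\qquad\Lambda_t=\Lambda^\mu_{0t}.$$
Then $E\Lambda_t^\theta=e^{\theta(\theta-1)t\mu^2/2}$.

Call a density *admissible* if it is the density of $k$ observations of one unaffected stream whose drift lies in $[-\delta,0]$ and depends, at time $t$, only on $x_1,\dots,x_{t-\ell}$ and independent randomization. Mixtures of admissible densities are admissible.

**Lemma 1.** *Let $f_0$ and $f$ be admissible, and let $\bar f=(1-p)f+p\Lambda_k$. Suppose that $f_1=\bar f$ satisfies*
$$N\,\mathrm{KL}(f_1,f_0)=O(N^{\zeta-\epsilon})\quad\text{for some }\epsilon>0.\tag{6.1}$$
*Then $\mathrm{ARL}(T)\ge\gamma$ implies $D_N(T)\ge[1+o(1)]k$. If $T$ is monotone, it suffices that (6.1) holds for some $f_1$ that is stochastically larger than $\bar f$ in the coordinatewise order.*

**Proof.** Cut time into blocks of length $k$. Consider the no-change law $P$ under which every stream has density $f_0$ in every block, independently. There is a $\nu\in\{1,k+1,2k+1,\dots\}$ with $P\{T\ge\nu\}>0$ and
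$$P\{T<\nu+k\mid T\ge\nu\}\le k/\gamma.$$
Otherwise $P\{T>ik\}<(1-k/\gamma)^i$ for all $i\ge1$, and the mean of $T$ would be less than $\gamma$.

Let $Q_0$ be the law under $P$ of the data up to time $\nu+k-1$, given $T\ge\nu$. Under $Q_0$ the last block is independent of the earlier data. Obtain $Q_1$ and $\bar Q$ by replacing $f_0$ in the last block by $f_1$ and $\bar f$ respectively.

Let $G=\{T<\nu+k\}$. The data processing inequality, applied to $\mathbf I_G$, gives
$$Q_1(G)\log(\gamma/k)\le N\,\mathrm{KL}(f_1,f_0)+\log2.$$
By (2.2) and (6.1), $Q_1(G)\to0$. In both cases of the lemma $\bar Q(G)\le Q_1(G)$, so $\bar Q(G)\to0$.

The law $\bar Q$ arises from (2.1) as follows. Use the drift of $P$ before time $\nu$. Put each stream in $\mathcal N$ with probability $p$, independently of everything else. From time $\nu$ give the affected streams no drift, and let the others have density $f$ in the next block. The set $\mathcal N$ is independent of $\{T\ge\nu\}$, and $\#\mathcal N\ge m$ with probability tending to 1. Hence for some fixed $\mathcal N$ with $\#\mathcal N\ge m$, the conditional probability of $G$ given $T\ge\nu$ is $o(1)$. The delay for this $\mathcal N$ is at least $[1+o(1)]k$. $\square$

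The next lemma extrapolates from $[-\delta,0]$ to $\mu$. For $1\le i\le d$ define nodes and Lagrange weights
$$a_{di}=-\frac{i\delta}d,\qquad\sigma_{di}=\prod_{1\le i'\le d,\ i'\ne i}\frac{\mu-a_{di'}}{a_{di}-a_{di'}}.$$
For $d\ge0$ let
$$e^d_{st}=\Lambda^\mu_{st}-\sum_{i=1}^d\sigma_{di}\Lambda^{a_{di}}_{st},$$
where the sum is empty if $d=0$. Put $W=4e\mu/\delta$.

**Lemma 2.** *We have $\sum_i|\sigma_{di}|\le W^d$. For every $A\ge1$,*
$$E(e^d_{st})^2\le A^{-d}\exp[16\mu^2(t-s)A].$$

**Proof.** For $d\ge1$,
$$\sum_{i=1}^d|\sigma_{di}|\le\sum_{i=1}^d\frac{(2\mu d/\delta)^{d-1}}{(i-1)!\,(d-i)!}=\Big(\frac{4\mu}\delta\Big)^{d-1}\frac{d^d}{d!}\le W^d.$$
Let $r_j=\mu^j-\sum_i\sigma_{di}a_{di}^j$. Interpolation is exact for polynomials of degree less than $d$, so $r_j=0$ for $j<d$. For $j\ge d$ the Lagrange remainder formula gives
$$|r_j|\le\binom jd\mu^{j-d}(2\mu)^d\le(4\mu)^j.$$
This bound also holds for $d=0$. Since $E\Lambda^a_{st}\Lambda^b_{st}=e^{(t-s)ab}$,
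$$E(e^d_{st})^2=\sum_{j\ge d}\frac{(t-s)^jr_j^2}{j!}\le A^{-d}\sum_{j\ge0}\frac{[16\mu^2(t-s)A]^j}{j!}.\qquad\square$$

**Lemma 3.** *Fix $\theta>1$. If $\theta>2$, assume that*
$$\min(\ell,k)\,\delta^{-(\theta-2)}=o(L).\tag{6.2}$$
*Then there are admissible $f_0$ and $f$ such that $\bar f=(1-p)f+p\Lambda_k$ satisfies*
$$\mathrm{KL}(\bar f,f_0)\le N^{o(1)}\big[p^\theta e^{\theta(\theta-1)k\mu^2/2}+N^{-2}\big].\tag{6.3}$$

**Proof.** For $\theta\le2$ take $f_0=f=1$. There is a constant $C_\theta$ with $(1+x)\log(1+x)-x\le C_\theta|x|^\theta$ for $x\ge-1$. Therefore
$$\mathrm{KL}(\bar f,1)\le C_\theta\,p^\theta E|\Lambda_k-1|^\theta\le2C_\theta\,p^\theta E\Lambda_k^\theta,$$
which gives (6.3).

Now let $\theta>2$. Put $\bar d=\lceil L\rceil$ and
$$\mathcal J=\{(t,d,i):1\le t\le k,\ 1\le i\le d\le\bar d\},\qquad J=\#\mathcal J.$$
Then $J=N^{o(1)}$, and $W=N^{o(1)}$ by (6.2). Below, $s$ always stands for $s(t)=\max(t-\ell,0)$. Note that $1\le t-s\le\min(\ell,k)$.

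*Step 1: decoy streams.* Fix $(t,d,i)\in\mathcal J$, write $a=a_{di}$, and let $F=F(x_1,\dots,x_s)$ take values in $[0,1]$. A decoy stream has drift $a$ at times $s+1,\dots,t-1$, whatever the data. At time $t$ it has drift $a$ with probability $F$, and drift $0$ otherwise. At all other times it has no drift.

Only the decision at time $t$ uses the data, and it respects the lag. So the decoy is admissible. Its density is
$$\Lambda^a_{s,t-1}+F\,(\Lambda^a_{st}-\Lambda^a_{s,t-1}).\tag{6.4}$$

*Step 2: the feedback.* Let $\pi_s=p\Lambda_s$. Let $d_s$ be the largest $d\in\{1,\dots,\bar d\}$ with $2J\pi_sW^d\le1$, and let $d_s=0$ if there is none. Both $\pi_s$ and $d_s$ are functions of $x_1,\dots,x_s$. Put
$$F^\pm_{tdi}=2J\pi_s\,\sigma_{di}^\pm\,\mathbf I_{\{d=d_s\}},$$
where $\sigma^+$ and $\sigma^-$ are the positive and negative parts of $\sigma$. By Lemma 2, $0\le F^\pm_{tdi}\le1$.

Let $g^\pm$ be the average over $\mathcal J$ of the densities (6.4) with $F=F^\pm_{tdi}$. Define the admissible densities
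$$f_0=\tfrac12+\tfrac12g^+,\qquad f=\frac{\frac12-p+\frac12g^-}{1-p}.$$

*Step 3: cancellation.* The first term of (6.4) is the same in $g^+$ and $g^-$. Therefore
$$\tfrac12(g^+-g^-)=\sum_{t=1}^k\pi_s\sum_{i=1}^{d_s}\sigma_{d_si}\big(\Lambda_{st}^{a_{d_si}}-\Lambda_{s,t-1}^{a_{d_si}}\big).$$
By telescoping,
$$p(\Lambda_k-1)=\sum_{t=1}^k\pi_s\big(\Lambda^\mu_{st}-\Lambda^\mu_{s,t-1}\big).$$
Since $\bar f-f_0=p(\Lambda_k-1)-\frac12(g^+-g^-)$, we obtain
$$\bar f-f_0=\sum_{t=1}^k\pi_s\big(e^{d_s}_{st}-e^{d_s}_{s,t-1}\big).\tag{6.5}$$

*Step 4: the remainder.* Let $t'$ be $t$ or $t-1$. Condition on $x_1,\dots,x_s$ and apply Lemma 2 with $A=W^{\theta-2}$. By (6.2) the exponential factor in that lemma is $N^{o(1)}$, uniformly in $t$. Thus
$$E\big(\pi_se^{d_s}_{st'}\big)^2\le N^{o(1)}E\big[\pi_s^2\,W^{-d_s(\theta-2)}\big].$$
If $d_s<\bar d$, maximality gives $W^{-d_s}<2JW\pi_s$. If $d_s=\bar d$, then $\pi_s\le W^{-\bar d}\le N^{-1}$. Hence
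$$E\big(\pi_se^{d_s}_{st'}\big)^2\le N^{o(1)}\big(E\pi_s^\theta+N^{-2}\big)\le N^{o(1)}\big[p^\theta e^{\theta(\theta-1)k\mu^2/2}+N^{-2}\big].$$
Finally $f_0\ge\frac12$, so
$$\mathrm{KL}(\bar f,f_0)\le E[(\bar f-f_0)^2/f_0]\le2E(\bar f-f_0)^2.$$
The sum (6.5) has $2k=N^{o(1)}$ terms, and (6.3) follows from the Cauchy–Schwarz inequality. $\square$

It remains to choose $k$ and $\theta$ so that (6.3) implies (6.1).

*Part (a).* Fix $0<\kappa'<\kappa$ and let $k=\lfloor L^{\kappa'}\rfloor$. Here $(1-\zeta)/\beta>q\ge2$. By the definition of $\kappa$, we can choose $\theta>(1-\zeta)/\beta$ with $\kappa'+\alpha(\theta-2)<1$. Then (6.2) holds. Since $k=o(L)$, Lemma 3 gives
$$N\,\mathrm{KL}(\bar f,f_0)\le N^{1-\theta\beta+o(1)}+N^{-1+o(1)}.$$
As $1-\theta\beta<\zeta$, Lemma 1 applies. Let $\kappa'\uparrow\kappa$.

*Part (b).* Fix $0<r<\rho_q(\beta,\zeta)$ and let $k=\lfloor2rL/\mu^2\rfloor$. By (2.5) there is a $\theta\in(1,q)$ with $r<R(\theta)$, that is,
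$$1-\theta\beta+\theta(\theta-1)r<\zeta.$$
If $\theta>2$, then $\theta<q$ gives $\alpha<\infty$ and $\lambda+\alpha(\theta-2)<1$, so (6.2) holds. Lemma 3 gives
$$N\,\mathrm{KL}(\bar f,f_0)\le N^{1-\theta\beta+\theta(\theta-1)r+o(1)}+N^{-1+o(1)},$$
and Lemma 1 applies. Let $r\uparrow\rho_q(\beta,\zeta)$. $\square$

## 7. Proof of Theorem 2

Let $\mathcal F_t$ be generated by $U$ and the noise up to time $t$. Since $w\le\ell$, all drifts up to time $t$ are $\mathcal F_{t-w}$-measurable, and so is $\mathcal A$. Given $\mathcal F_{t-w}$, the $Z_n$ are therefore independent normal variables with unit variance. The conditional mean of $Z_n$ is at most $\delta\sqrt w$ in absolute value for an unaffected stream. It lies within $\delta\sqrt w$ of $\mu\sqrt w$ for a stream affected throughout the test window.

**Lemma 4.** *For $1\le d\le K$ we have $|h_d|\le B$. For large $N$, uniformly in $1\le d\le K$ and $|b|\le\sqrt L$,*
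$$\big|Eh_d(b+Y)-b^d/\sqrt{d!}\,\big|\le N^{-2}.$$

**Proof.** We use $H_d(z)=E(z+\sqrt{-1}\,Y)^d$, together with $(E|Y|^d)^{1/d}\le\sqrt d$ and $d!\ge(d/e)^d$. These give
$$\frac{|H_d(z)|}{\sqrt{d!}}\le e^{d/2}\Big(1+\frac{|z|}{\sqrt d}\Big)^d\le e^{K/2+|z|\sqrt K}.$$
The first claim follows. By the Cauchy–Schwarz inequality and $K=o(L)$, the truncation changes the mean by at most
$$\big[Ee^{K+2\sqrt K(\sqrt L+|Y|)}\big]^{1/2}\,P\{|Y|>3\sqrt L\}^{1/2}\le N^{-9/4+o(1)}.\qquad\square$$

We use Hoeffding's inequality [6] in the following form. A sum of $n\ge1$ independent variables in $[-B,B]$ exceeds its mean by $B\sqrt{2\Gamma n}$ or more with probability at most $e^{-\Gamma}$. The same bound holds for the lower tail.

*The run length.* If $\mathcal A$ is empty, (3.2) fails. Otherwise, under no change, Lemma 4 bounds the conditional mean of the left side of (3.2) by the first two terms on the right. So each test (3.2) raises an alarm with probability at most $e^{-\Gamma}$. For large $N$ there are at most $N$ choices in (3.1). Thus for every drift
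$$P_{\infty,\xi}\{T_H<2\gamma\}\le2\gamma Ne^{-\Gamma}=\tfrac12,$$
and $\mathrm{ARL}(T_H)\ge\gamma$.

*The delay.* Consider a test whose $k=j+w$ observation times are all at or after $\nu$. Let $n_1$ and $n_0$ be the numbers of affected and unaffected streams in $\mathcal A$. Put
$$\tau=(\mu\sqrt w/2)^d/\sqrt{d!}.$$

**Lemma 5.** *Let $N$ be large. On the event that $n_1\ge1$ and*
$$\frac{n_1}{n_0+n_1}\ge4\Big(\frac{2\delta}\mu\Big)^d,\qquad\frac{n_1^2\tau^2}{n_0+n_1}\ge100B^2\Gamma,\tag{7.1}$$
*inequality (3.2) holds with probability at least $1-e^{-\Gamma}$, given $\mathcal F_{t-w}$.*

**Proof.** For large $N$ we have $\delta\le\mu/2$ and $(\mu+\delta)\sqrt K\le\sqrt L$. By Lemma 4, the conditional mean of the left side of (3.2) is at least
$$n_1\tau-\#\mathcal A\,(2\delta/\mu)^d\tau-1.$$
By Hoeffding's inequality it suffices that
$$n_1\tau\ge2\,\#\mathcal A\,(2\delta/\mu)^d\tau+2+2B\sqrt{2\Gamma\,\#\mathcal A}.$$
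The first condition in (7.1) bounds the first term on the right by $n_1\tau/2$. The second gives $n_1\tau/2\ge5B\sqrt{\Gamma\,\#\mathcal A}$, which covers the other two terms. $\square$

In each case below we choose $(j,u,w,d)$ so that (7.1) has conditional probability $1-o(1)$ given $\mathcal F_{t-k}$. The bound is uniform in the past and in $t,\nu,\mathcal N,\xi$. Applying Lemma 5 to consecutive blocks of length $k$ starting at $\nu$, and summing a geometric series, we then get
$$D_N(T_H)\le[1+o(1)](j+w).\tag{7.2}$$

**Lemma 6.** *Let $\alpha>0$ and $w=L^{\omega+o(1)}$, where $0\le\omega\le1$. Suppose that $n_0\le N^{x+o(1)}$ and $n_1\ge N^{x-y+o(1)}$, where $y>0$ and*
$$x-\Big(2+\frac{1-\omega}\alpha\Big)y>\zeta.\tag{7.3}$$
*Then there is a nonrandom $d\le K$ for which (7.1) holds when $N$ is large.*

**Proof.** Take $d=\lceil(y+\epsilon)L/\log(1/\delta)\rceil$ with $\epsilon>0$ small. Then $d\log L/L\to(y+\epsilon)/\alpha<\infty$, so $d\le K$ for large $N$. Using $d!\le L^d$, we have
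$$\Big(\frac{2\delta}\mu\Big)^d\le N^{-y-\epsilon+o(1)},\qquad\tau^2\ge\Big(\frac{\mu^2w}{4L}\Big)^d=N^{-(1-\omega)(y+\epsilon)/\alpha+o(1)}.$$
The ratios $n_1/(n_0+n_1)$ and $n_1^2/(n_0+n_1)$ increase in $n_1$ and decrease in $n_0$. They are therefore at least $N^{-y+o(1)}$ and $N^{x-2y+o(1)}$ respectively. The first condition in (7.1) follows. Since $B^2\Gamma=N^{\zeta+o(1)}$, the second follows from (7.3) when $\epsilon$ is small. $\square$

*Part (a).* The assumption forces $\alpha>0$. Take $j=u=0$ and $w=1$. Then $n_0\le N$ and $n_1\ge m$. Lemma 6 applies with $x=1$, $y=\beta$ and $\omega=0$, because $1-q_0\beta>\zeta$. By (7.2), $D_N(T_H)\to1$.

*Part (b).* Fix $\omega\in(\kappa,\lambda)$. Take $j=u=0$ and $w=\lceil L^\omega\rceil$, which is at most $\min(\ell,K)$ for large $N$. With $x=1$ and $y=\beta$, condition (7.3) is equivalent to $\omega>\kappa$. Hence $D_N(T_H)\le[1+o(1)]L^\omega$. Let $\omega\downarrow\kappa$ and apply Theorem 1(a).

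*Part (c).* Fix $r>\rho_q(\beta,\zeta)$, close to $\rho_q(\beta,\zeta)$. For a $\theta>1$ chosen below, take
$$j=\lceil2rL/\mu^2\rceil,\qquad u=\lceil\theta\mu j\rceil.$$
Let $S_n$ be the sum of the noise of stream $n$ over the screening window. The $S_n$ are i.i.d. N$(0,j)$ and independent of $\mathcal F_{t-k}$.

An unaffected stream can be retained only if $S_n\ge u-j\delta$. An affected stream is retained whenever $S_n\ge u-j\mu+j\delta$. Since $\delta\to0$, these events have probabilities $N^{-\theta^2r+o(1)}$ and $N^{-(\theta-1)^2r+o(1)}$. Put
$$x_0=1-\theta^2r,\qquad x_1=1-\beta-(\theta-1)^2r.$$
If $x_1>0$, the inequalities of Markov and Chebyshev show that, with probability $1-o(1)$,
$$n_0\le N^{x_0+o(1)},\qquad n_1\ge N^{x_1+o(1)}.$$
These bounds involve only the $S_n$, so they have the required uniformity.

Case 1: the first line of (2.4) applies. Then $q<\infty$, so $\alpha>0$. Take $\theta=q$ and $w=\min(\ell,K)=L^{\lambda+o(1)}$. Let
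$$y=x_0-x_1=\beta-(2q-1)r.$$
At $r=\rho_q(\beta,\zeta)$, the inequality $y>0$ is equivalent to $q^2\beta<(2q-1)(1-\zeta)$. So $y>0$ for $r$ close to that value. Moreover
$$x_0-qy=1-q\beta+q(q-1)r>\zeta.$$
In particular $x_1=x_0-y>0$, and Lemma 6 applies with $x=x_0$ and $\omega=\lambda$.

Case 2: the second line of (2.4) applies. We may assume that $r<1-\zeta$. Take $\theta=\sqrt{(1-\zeta)/r}$ and $w=d=1$. Then
$$x_0=\zeta,\qquad x_1=1-\beta-(\sqrt{1-\zeta}-\sqrt r)^2>\zeta.$$
Hence $n_1/(n_0+n_1)\ge\frac12$ with probability $1-o(1)$. Since $\tau=\mu/2$ and $\delta\to0$, both conditions in (7.1) hold.

In both cases $w=o(L)$, so (7.2) gives $D_N(T_H)\le[2r\mu^{-2}+o(1)]L$. Let $r\downarrow\rho_q(\beta,\zeta)$ and apply Theorem 1(b). $\square$

## 8. Proof of Theorem 3

*The lower bound.* We use the notation of Section 6 and the monotone case of Lemma 1, whose proof did not use (2.3).

Fix $0<r<\rho_\infty(\beta',\zeta')$, and let $k=\lfloor2rL/\mu^2\rfloor$ and $c=\mu\sqrt k$. With $\theta=\theta_*(\beta',\zeta')>2$ we have
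$$1-\zeta'-\theta\beta'+\theta(\theta-1)r<0.\tag{8.1}$$
Note also that $r<\rho_\infty(\beta',\zeta')<\beta'$.

Take $f_0=1$ and $f=\Lambda^{-\delta}_{0k}$. These correspond to constant drifts, so they are admissible for every lag. As a function of $z=k^{-1/2}\sum_ix_i$,
$$\bar f(z)=(1-p)e^{-\delta\sqrt k\,z-\delta^2k/2}+p\Lambda(z),\qquad\Lambda(z)=e^{cz-c^2/2}.$$
Under $\bar f$ the survival function of $z$ is
$$\bar G(z)=(1-p)\bar\Phi(z+\delta\sqrt k)+p\bar\Phi(z-c).$$

The function $\bar f$ is strictly convex, has mean 1, and tends to infinity at both ends. So $\bar f-1$ has sign pattern $+,-,+$. The difference $\bar G-\bar\Phi$ vanishes at $\pm\infty$, and its derivative has the opposite sign pattern. It is therefore negative to the left of some point $z_*$ and positive to the right.

Let $f_1=1$ for $z\le z_*$ and $f_1=\bar f$ for $z>z_*$. This is a density under which $z$ has survival function $\max(\bar G,\bar\Phi)$. Under both $f_1$ and $\bar f$, the residuals $x_i-z/\sqrt k$ are independent of $z$ and have the same law. By using the same residuals for both, we see that $f_1$ is stochastically larger than $\bar f$ in the coordinatewise order.

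We next locate $z_*$. Fix $0<\epsilon<\beta'-r$, and define $z_0$ by $p\Lambda(z_0)=N^{-\eta-\epsilon}$. Then
$$c(z_0-c)=[\beta'-\epsilon-r+o(1)]L,$$
so $c<z_0=O(\sqrt L)$ for large $N$. It follows that
$$p\bar\Phi(z_0-c)\le pe^{-(z_0-c)^2/2}=N^{-\eta-\epsilon}e^{-z_0^2/2}\le N^{-\eta-\epsilon+o(1)}\bar\Phi(z_0),$$
$$\bar\Phi(z_0+\delta\sqrt k)\le e^{-\delta\sqrt k\,z_0}\bar\Phi(z_0)\le e^{-\delta}\bar\Phi(z_0).$$
Since $1-e^{-\delta}=N^{-\eta+o(1)}$, we get $\bar G(z_0)<\bar\Phi(z_0)$. Thus $z_*>z_0$.

For $z\ge z_0$ we have $\Lambda(z)\ge1$, and $(\sqrt k\,z+k)/\Lambda(z)$ is decreasing when $N$ is large. Hence, uniformly in $z\ge z_0$,
$$|\bar f(z)-1|\le p\Lambda(z)+p+\delta(\sqrt k\,z+k)\le N^{\epsilon+o(1)}p\Lambda(z).$$
Because $\theta>2$,
$$\begin{aligned}\mathrm{KL}(f_1,1)\le E(f_1-1)^2&\le N^{2\epsilon+o(1)}E\big[(p\Lambda)^2\,\mathbf I_{\{p\Lambda\ge N^{-\eta-\epsilon}\}}\big]\\&\le N^{2\epsilon+(\theta-2)(\eta+\epsilon)-\theta\beta+\theta(\theta-1)r+o(1)}.\end{aligned}$$
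After multiplication by $N^{1-\zeta}$, the exponent equals the left side of (8.1) plus $\theta\epsilon+o(1)$. It is negative for small $\epsilon$, so (6.1) holds. Lemma 1 gives $D_N(T)\ge[1+o(1)]k$. Let $r\uparrow\rho_\infty(\beta',\zeta')$.

*The run length of $T_C$.* Let $S_n$ be the noise sum of stream $n$ over a window of length $j$. Under no change, the count in $T_C$ is at most $\#\{n:S_n\ge v\sqrt j\}$, which is binomial with mean $M$. By Bernstein's inequality it reaches $M+\sqrt{2M\Gamma}+\Gamma$ with probability at most $e^{-\Gamma}$. The union bound of Section 7 gives $\mathrm{ARL}(T_C)\ge\gamma$ for large $N$.

*The delay of $T_C$.* Fix $\rho_\infty(\beta',\zeta')<r<1-\zeta'$, and consider a post-change window of length $j=\lceil2rL/\mu^2\rceil$. Choose $m$ affected streams. Each is counted whenever $S_n/\sqrt j\ge v-(\mu-2\delta)\sqrt j$. The expected number of these events is $M_1=N^{x_1+o(1)}$, where
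$$x_1=1-\beta-(\sqrt{1-\zeta'}-\sqrt r)^2>1-\beta-(1-\zeta'-\beta')=\zeta+\eta.$$

Every other stream is counted whenever $S_n/\sqrt j\ge v+2\delta\sqrt j$. The normal density at $v$ is at most $(v+1)\bar\Phi(v)$, so this event has probability at least $[1-O(\delta L)]\bar\Phi(v)$.

The count is thus bounded below by a sum of independent indicators that depend only on the noise in the window. This sum has variance at most $M+M_1$, and mean at least
$$M+M_1-M\,[m/N+O(\delta L)].$$
Now $M=N^{\zeta+2\eta+o(1)}$ and $\eta<\beta$. Hence each of
$$Mm/N,\qquad M\delta L,\qquad\sqrt{M\Gamma},\qquad\Gamma$$
is at most $N^{\zeta+\eta+o(1)}=o(M_1)$. Also $\sqrt{M+M_1}=o(M_1)$.

By Chebyshev's inequality the count reaches the threshold with probability $1-o(1)$, uniformly in the past. Using consecutive windows as in (7.2), we obtain $D_N(T_C)\le[1+o(1)]j$. Let $r\downarrow\rho_\infty(\beta',\zeta')$. $\square$
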